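# Phantom Clocks: What Network Clocks Detect in Stationary Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock cuts the timeline into steps of varying length so as to maximize the likelihood of observed cascades under the independent cascade (IC) model. Uneven steps, and the likelihood they gain over fixed windows, are read as signs that the network changes pace. We ask: *What does the optimal clock look like when the pace never changes?*

Let cascades arrive at a constant rate $\lambda$ over a period $T$. In expectation, an evenly spaced clock is optimal up to boundary terms, on every network. This fails as soon as nodes stay contagious for two steps. On a sample with $T\ge\lambda^{2/3}$, under mild regularity conditions, the optimal clock nevertheless beats the best fixed window by $\Theta(T\lambda^{1/3}\log\lambda)$. Its pace fluctuates with amplitude $\Theta(\lambda^{-1/3})$ on each of $\Theta(\log\lambda)$ time scales. With any fixed number $k\ge2$ of clocks and $n\le\lambda T$ statistically identical users, the spurious gain is $\Theta(T\lambda^{1/3}\log\lambda+\sqrt{n\lambda T})$.

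## I. Introduction

DiTursi, Katsios and Bogdanov [1] proposed replacing fixed aggregation windows by a *network clock*, the partition of time under which cascades best fit the IC model. The clocks they fit to social media data are uneven and score higher than fixed windows. When several clocks are allowed, they divide the users into groups. However, the best free partition can never score below a fixed window, so these findings need a baseline. *How uneven is the optimal clock, and how much does it gain, on data with no temporal structure to detect?*

As an example, suppose posts appear at a constant rate $\lambda$ and each is reshared once, after a uniformly distributed delay. A clock is rewarded when exactly one cut separates a post from its reshare. Start from the best evenly spaced clock. Heuristically, moving one cut by $h$ loses about $\lambda h^2$ in expectation and changes the sample score by about $\pm\sqrt{\lambda h}$. A move of size $\lambda^{-1/3}$ can therefore gain $\lambda^{1/3}$. Stretching one run of steps and compressing the next gains the same amount per cut, for runs of up to about $\lambda^{1/3}$ steps. We prove that these gains add up across scales, and that no clock gains more than a constant times their sum.

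We make three contributions.

1. Evenly spaced clocks maximize the expected score on stationary data (Theorem 1). This depends on the one-step memory of IC (Theorem 2).
2. We determine, up to constant factors, the gain and the unevenness of the optimal single clock (Theorem 3). As a consequence, the clock keeps even time in an unknown intrinsic time scale of the network (Corollary 1).
3. We determine the order of the spurious gain of $k$ clocks on identical users (Theorem 4).

## II. Problem formulation

### A. Preliminaries

Let $G(V,E)$ be a directed network with $n$ nodes. A cascade $X$ gives a real activation time to each of its active nodes. A clock $\Delta$ is a sequence $0=t_0<\dots<t_K=T$. Its steps are $(t_{i-1},t_i]$, with lengths $x_i=t_i-t_{i-1}$. It is *regular*, of width $x$, if its cuts $t_1,\dots,t_{K-1}$ are the points of a translate of $x\mathbb Z$ in $(0,T)$. The one-step clock counts as regular.

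For neighbor and external activation probabilities $p_n,p_e\in(0,1)$, put

$$\beta=-\log(1-p_n),\qquad g(a)=\log\frac{1-(1-p_e)(1-p_n)^a}{p_e}.$$

Suppose an active node $v$ has $a$ in-neighbors activated in the step just before its own, and $a'$ activated in earlier steps. Its activation and the failed attempts on it improve the IC log-likelihood, relative to the one-step clock, by

$$S(X,v|\Delta)=g(a)-\beta a'.$$

Set $S(X,v|\Delta)=0$ for inactive $v$, and let $S(X|\Delta)=\sum_vS(X,v|\Delta)$.

The likelihood in [1] has two further terms, both of which depend on position within the record. We make them invariant under time shifts, and this is our only change to the objective.

- In [1], a failed attempt on a node that never activates costs $\beta$ unless it starts in the last step. We always charge it, so it becomes a constant.
- In [1], each step costs $-\log(1-p_e)$ for every node–cascade pair that is still inactive. We charge a flat price $\kappa\lambda$ per step, with $\kappa>0$ fixed. This is the expected cost when each cascade is followed for a fixed time after its birth.

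The improvement of a clock is then

$$I(\Delta)=\sum_{v\in V}I_v(\Delta),\qquad I_v(\Delta)=\sum_XS(X,v|\Delta)-\frac{\kappa\lambda(K-1)}{n}.$$

As in [1], a set of clocks $\mathbb D$ has improvement $\sum_v\max_{\Delta\in\mathbb D}I_v(\Delta)$. Let $I^*_k$ be the optimum over $|\mathbb D|\le k$, and let $I_{\rm reg}$ be the optimum over single regular clocks.

### B. Stationary cascades

**Definition 1 [Stationary data].** Cascades are born at the points of a Poisson process of rate $\lambda$ on $[0,T-1]$. Each receives an independent, identically distributed *shape* $\omega$ and placement in $G$. The shape consists of the subgraph induced by the active nodes, with vertices labeled from $\{1,\dots,m\}$, and their activation offsets $\omega(v)\in[0,1]$ from the birth time.

Constants $c,C>0$ may depend on the law of the shape and on $p_e,p_n,\kappa,k$. They never depend on $\lambda$, $T$ or $n$. Every node score has absolute value at most $B/m$, where $B=m(g(m)+\beta m)$.

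Let $\nu_v(b,x)$ count the in-neighbors of $v$ with offset in $(b-x,b]$, and let $\gamma(a)=g(a)+\beta a$. Per unit of $\lambda$, the expected score of a cut between steps of lengths $x$ and $y$ is

$$f(x,y)=\mathbb E\int\sum_{v:\,\omega(v)>b}\Big[\gamma(\nu_v(b,x))\,\mathbf 1\{\omega(v)\le b+y\}-\beta\nu_v(b,x)\Big]\,db.\tag{1}$$

The integrand is bounded and vanishes for $b\notin[0,1]$. Hence $f$ is bounded and Lipschitz, and $|f(x,x)|\le Cx$. Put

$$H(x)=\frac{f(x,x)-\kappa}{x},\qquad H^*=\sup_{x>0}H(x).$$

Our results for samples use two regularity conditions.

**Assumption 1.** For distinct shape vertices $u,v$ and every interval $W$, the probability that both are present and $\omega(v)-\omega(u)\in W$ is at most $C|W|$.

**Assumption 2.** $H$ has a unique maximizer $x^*$, with $H^*>0$ and $H(x)\le H^*-c(x-x^*)^2$ near $x^*$.

Both hold in the introductory example, with delays uniform on $[0,1]$, whenever $2\kappa<g(1)$. Writing $g=g(1)$, direct integration shows that $H$ increases on $(0,\frac12]$ and equals $(g/2-\kappa)/x$ on $[1,\infty)$. In between,

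$$H(x)=2g+\beta-\frac{(2g+\beta)x}{2}-\frac{g+\beta+2\kappa}{2x},$$

so $x^*=\sqrt{(g+\beta+2\kappa)/(2g+\beta)}$.

**Definition 2 [Unevenness].** $D(\Delta)=\sum_{i=1}^K\min\{(x_i-x^*)^2,\,|x_i-x^*|\}$.

Let $\bar I(\Delta)$ be the expectation of $I(\Delta)$ for a fixed clock. We call $Z=I-\bar I$ the *noise*.

## III. Optimal clocks in expectation

**Theorem 1.** *For any stationary data, every clock satisfies*

$$\bar I(\Delta)\le\lambda\sum_ix_iH(x_i)+C\lambda\le\lambda TH^*+C\lambda.$$

*Every regular clock of width $x$ satisfies $|\bar I(\Delta)-\lambda TH(x)|\le C\lambda$. Under Assumption 2,*

$$\bar I(\Delta)\le\lambda TH^*-c\lambda D(\Delta)+C\lambda.\tag{2}$$

*Proof.* Evaluate the integrand of (1) on the activation times of $X$, with $(b,x,y)=(t_i,x_i,x_{i+1})$. Summing over the cuts gives $S(X|\Delta)$. If births occurred on the whole line, only those in $[-1,0]\cup[T-1,T]$ would add to this sum, each by at most $B$ in absolute value. Hence

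$$\Big|\bar I(\Delta)-\lambda\sum_{i=1}^{K-1}\big(f(x_i,x_{i+1})-\kappa\big)\Big|\le2B\lambda.\tag{3}$$

For a regular clock the sum has $T/x+O(1)$ bounded terms, and all but two equal $xH(x)$. This proves the claim for regular clocks.

For a general clock, set $x_{K+1}=x_1$ and add the term $i=K$, at a cost of $O(\lambda)$. Fix $\omega,b,v$. Both $p_i=\gamma(\nu_v(b,x_i))$ and $q_i=\mathbf 1\{\omega(v)\le b+x_i\}$ are nondecreasing functions of $x_i$. The rearrangement inequality gives $\sum p_iq_{i+1}\le\sum p_iq_i$. The other term in (1) does not involve $y$. Therefore

$$\sum_{i=1}^Kf(x_i,x_{i+1})\le\sum_{i=1}^Kf(x_i,x_i),$$

which is the first claim.

Under Assumption 2, the function $x(H^*-H(x))=xH^*-f(x,x)+\kappa$ is continuous and positive away from $x^*$. It is at least quadratic near $x^*$, tends to $\kappa$ at $0$, and grows linearly at infinity. It is thus at least $c\min\{(x-x^*)^2,|x-x^*|\}$, which gives (2). ∎

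Theorem 1 does not follow from time symmetry alone. Consider the variant of IC in which a node stays contagious for $r$ steps. A two-node cascade whose activations are $j$ cuts apart then scores $0$ if $j=0$, scores $g(1)-\beta(j-1)$ if $1\le j\le r$, and scores $-\beta r$ otherwise.

**Theorem 2.** *Fix $r\ge2$, $p_n$ and $\kappa$, and let $p_e$ be small enough. There are stationary data satisfying Assumption 1 on which a fixed uneven clock beats every regular clock by $c\lambda T-C\lambda$ in expectation, under the $r$-step model.*

*Proof.* We allow durations up to $r+2$, which only changes the unit of time. Use two-node cascades with delays $\frac12$, $r$ and $r+1$. Give them probabilities $w$, $w$ and $w/(2r+2)$, with $w$ chosen so that these sum to one. Call a cascade *explained* if $1\le j\le r$. We ignore boundary terms of order $\lambda$.

A regular clock of width $1/z$ explains a delay $d$ with probability $\Psi(zd)$, where $\Psi(y)=\max\{0,\min\{y,1,r+1-y\}\}$. The fraction explained, divided by $w$, is

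$$\Psi(z/2)+\Psi(rz)+\frac{\Psi((r+1)z)}{2r+2}.$$

For $z\le1$ this is at most $z/2+1+(1-z)/2$. For $1\le z\le1+1/r$ it equals $z/2+1-r(z-1)$. For larger $z$ it is at most $1$. So the fraction never exceeds $3w/2$.

Now take the integer cuts and move every multiple of $r$ to the right by $\frac12$. Delay $\frac12$ is explained with probability $\frac12$, and delay $r$ always. Delay $r+1$ is explained when a unit window contains no cut, which has probability $1/(2r)$. The fraction explained is $3w/2+w/(4r(r+1))$.

To meet Assumption 1, multiply the delay by an independent uniform factor in $[1,1+\eta]$. The bound for regular clocks persists by averaging over $z$, and the strict gap persists for small $\eta$. Each explained cascade earns $g(1)$, which tends to infinity as $p_e\to0$. The uneven clock's failure costs and step prices are $O(\lambda T)$, independently of $p_e$. ∎

## IV. Optimal clocks on a sample

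Throughout this section Assumptions 1 and 2 hold, $\lambda$ exceeds a large constant, and $T\ge\lambda^{2/3}$. There is no upper bound on $T$. We write

$$\Lambda=T\lambda^{1/3}\log\lambda,$$

so that $\lambda\le T\lambda^{1/3}=o(\Lambda)$. "With high probability" (w.h.p.) means with probability $1-O(\lambda^{-1/3})$.

We use three standard facts about Poisson processes. In the first two, $Y=\sum_X\phi(X)$ with $|\phi|\le2B$.

- **(F1)** If $\phi$ vanishes outside a set of cascades of expected size $\mu$, then $|Y-\mathbb EY|\le C(\sqrt{\mu q}+q)$ with probability at least $1-2e^{-q}$. This is Bernstein's inequality.
- **(F2)** If $\sigma^2=\operatorname{Var}Y$ is at least a positive constant, then $\mathbb E|Y-\mathbb EY|\ge c\sigma$. This follows from Hölder's inequality, since the fourth central moment is at most $3\sigma^4+4B^2\sigma^2$.
- **(F3)** Suppose adding one cascade changes a functional $F$ by at most $B$ in absolute value. Then $\operatorname{Var}F\le B^2\lambda T$ and $\Pr(F-\mathbb EF>y)\le\exp\big(-\frac y{2B}\log(1+\frac y{B\lambda T})\big)$. These are the Poisson Poincaré inequality and Wu's deviation inequality [2].

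### A. A single clock

W.h.p. there are at most $2\lambda T$ cascades. Any clock with $I(\Delta)\ge0$ then has $K-1\le2BT/\kappa$. Fix a large constant $C_0$ and call a clock *admissible* if $K\le C_0T$. The one-step clock scores $0$, so w.h.p. every optimal clock and every best regular clock is admissible.

Let $J=\lfloor\log_2\lambda^{1/3}\rfloor$, and let $N=\Theta(T)$ be the least multiple of $2^J$ above $C_0T$. Pad an admissible clock to $N$ steps by appending steps of length $x^*$ after time $T$. Let $P_j$ average the vector $x=(x_1,\dots,x_N)$ over consecutive runs of $2^j$ entries. Define

$$A_j=\frac{\|P_jx-P_{j+1}x\|_1}{N}\quad(0\le j<J),\qquad A_J=\frac{\|P_Jx-x^*\|_1}{N},\qquad A=\sum_{j=0}^JA_j.$$

For $j<J$, the quantity $A_j$ measures the change of pace between adjacent runs of $2^j$ steps.

**Theorem 3.** *W.h.p. the following hold.*

1. $I_1^*-I_{\rm reg}=\Theta(T\lambda^{1/3}\log\lambda)$.
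2. *Every optimal clock has $D=\Theta(T\lambda^{-2/3}\log\lambda)$.*
3. *Every optimal clock has $A_j=\Theta(\lambda^{-1/3})$ for at least $c\log\lambda$ values of $j$.*

Independent errors in the step lengths would make $A_j$ decay like $2^{-j/2}$. By part 3, the fitted clock instead shows long fast and slow phases. In physical clocks, such a flat profile is known as flicker noise [3].

We first bound the noise uniformly over clocks, and then construct a clock that exploits it.

**Lemma 1.** *There is a constant $C$ such that, for each fixed $\theta\in(0,1]$ and $\lambda$ large enough in terms of $\theta$, w.h.p. every admissible clock satisfies*

$$|Z(\Delta)|\le C\big(\theta^{1/2}\Lambda+\theta^{-1/2}T\lambda^{2/3}A(\Delta)\big).$$

*Moreover, w.h.p. every admissible regular clock satisfies $|Z(\Delta)|\le CT\lambda^{1/3}$.*

*Proof.* Extend $Z$ to all $t\in\mathbb R^N$ by placing an activation at time $s$ in step $\#\{i:t_i<s\}$. Padding does not change $Z$. A cascade has the same score under $t$ and $t'$ unless it has an activation between some $t_i$ and $t_i'$. So (F1) applies to $Z(t)-Z(t')$ with $\mu=m\lambda\|t-t'\|_1$.

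*Coding a clock.* Put $\varepsilon=\theta\lambda^{-1/3}$ and $w_j=1+A_j/\varepsilon$. The *knots* of level $j$ are the indices $2^j,2\cdot2^j,\dots,N$. Obtain $t^{(j)}$ by rounding $t_i$ down to a multiple of $\varepsilon2^j$ at these knots and interpolating linearly in $i$, with $t^{(j)}_0=0$. At each knot define the integer

$$z_i^{(j)}=\frac{t_i^{(j)}-t_i^{(j+1)}}{\varepsilon2^j}\quad(j<J),\qquad z_i^{(J)}=\frac{t_i^{(J)}-t_{i-2^J}^{(J)}}{\varepsilon2^J}-\Big\lfloor\frac{x^*}\varepsilon\Big\rfloor.$$

The code $(z^{(j)},\dots,z^{(J)})$ determines $t^{(j)},\dots,t^{(J)}$.

Without rounding, the interpolants of levels $j$ and $j+1$ agree at every second knot, and differ by $2^j(P_jx-P_{j+1}x)_i$ at the others. Hence $|z_i^{(j)}|\le2+|(P_jx-P_{j+1}x)_i|/\varepsilon$. Likewise $|z_i^{(J)}|\le2+|(P_Jx)_i-x^*|/\varepsilon$. With $\ell_j=\sum_i(1+|z_i^{(j)}|)$, summed over the knots, we get

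$$\ell_j\le3N2^{-j}w_j,\qquad\|t^{(j)}-t^{(j+1)}\|_1\le\varepsilon4^j\ell_j.$$

*Union bound.* For each $j<J$ and each possible code, apply (F1) to $Z(t^{(j)})-Z(t^{(j+1)})$ with $q_j=2(\ell_j+\dots+\ell_J)$. For $j=J$, apply it to $Z(t^{(J)})$ with $\mu=\lambda T$ and $q_J=2\ell_J$. We have $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$ and $\ell_j\ge N2^{-j}$. The total failure probability is therefore at most $2\sum_je^{-N2^{-j}}\le Ce^{-\lambda^{1/3}}$.

Let $\bar w_j=\sum_{i\ge j}2^{j-i}w_i$. Then $q_j\le6N2^{-j}\bar w_j$ and $\sum\bar w_j\le2\sum w_j$. Using $\lambda\varepsilon\ge1$, we obtain

$$|Z(t^{(j)})-Z(t^{(j+1)})|\le CT\sqrt{\lambda\varepsilon}\,\bar w_j,\qquad|Z(t^{(J)})|\le CT\sqrt{\lambda\varepsilon}\,(w_J+1/\theta).$$

*The finest scale.* Let $\hat t$ be $t$ rounded down to multiples of $1/\lambda$. Given $t^{(0)}$, there are at most $\lambda^N$ choices of $\hat t$, and $\|\hat t-t^{(0)}\|_1\le N\varepsilon$. Taking $q=q_0+N\log\lambda$ in the same union bound gives

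$$|Z(\hat t)-Z(t^{(0)})|\le CT\sqrt{\lambda\varepsilon}\,(\bar w_0+\log\lambda).$$

Let $W$ count the cascades with an activation in $\bigcup_i[\hat t_i,\hat t_i+1/\lambda]$. Then $\mathbb EW\le mN$. By (F1), for all $t$ with rounding $\hat t$,

$$|Z(t)-Z(\hat t)|\le2B(W+\mathbb EW)\le C(N+q).\tag{4}$$

For large $\lambda$ we have $1/\theta\le\log\lambda$. Summing all the bounds gives $|Z|\le CT\sqrt{\lambda\varepsilon}\,(\log\lambda+A/\varepsilon)$, which is the first claim.

*Regular clocks.* Here we do not pad. The rounded cuts are determined by $K$ and the position of $(t_1,x)$ relative to the $O(\lambda T^2)$ lines $t_1+ix=j/\lambda$. There are thus at most $(\lambda T)^C$ roundings. Apply (F1) to $Z(\hat t)$, together with (4), taking $q=C'\log(\lambda T)$. This gives $|Z|\le C(\sqrt{\lambda T\log(\lambda T)}+T)\le CT\lambda^{1/3}$. ∎

The next lemma shows that moving a cut does generate noise.

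**Lemma 2.** *There are $0<\delta<\min\{1,x^*/4\}$, numbers $\alpha\ne\alpha'$, a shape vertex $u$, and a set $\Omega$ of shapes of positive probability with the following property. Move each cut of $x^*\mathbb Z$ by at most $\delta$. Suppose a cascade has shape in $\Omega$ and activates $u$ within $\delta$ of $ix^*$. Then it scores $\alpha$ if this activation is no later than the $i$-th moved cut, and $\alpha'$ otherwise.*

*Proof.* Let $M_\omega(x)$ be the score of $\omega$ under the cuts $(\mathbb Z+\varphi)x$, averaged over the phase $\varphi\in[0,1]$. Vertex $v$ lies in step $\lceil\omega(v)/x-\varphi\rceil$, so $M_\omega$ is Lipschitz near $x^*$, uniformly in $\omega$. Also $\mathbb EM_\omega(x)=f(x,x)/x=H(x)+\kappa/x$.

Slide the cuts left until one meets an activation. This shows that the possible assignments of vertices to steps are, up to a common shift, the vectors $(\lceil(\omega(v)-\omega(u))/x\rceil)_v$, one for each $u$. By Assumption 1, almost surely no two offsets differ by a multiple of $x^*$. These vectors are then constant for $x$ near $x^*$.

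Suppose the score at width $x^*$ were almost surely independent of the phase. Then almost every $M_\omega$ would be constant near $x^*$. Dominated convergence would give $H'(x^*)=\kappa/(x^*)^2>0$, contradicting maximality.

So with positive probability the score jumps when a single activation $u$ crosses a cut. There are finitely many possibilities for $u$ and the two scores. Fix them on a set $\Omega$ of positive probability on which, for some small $\delta$, all other differences $\omega(v)-\omega(u)$ are more than $2\delta$ from $x^*\mathbb Z$. The stated perturbations then move no other activation across a cut. ∎

**Lemma 3.** $\mathbb EI_1^*\ge\lambda TH^*+c\Lambda$.

*Proof.* We perturb the cuts $ix^*$ to $ix^*+h_i$.

*Cost of a perturbation.* For fixed $\omega$, the integral in (1) is uniformly Lipschitz in $(x,y)$. It is affine on each cell of the lines $x=d$, $y=d$ and $x+y=d$, where $d$ ranges over differences of offsets. By Assumption 1, a segment of length $s$ in the positive quadrant meets one of these lines with probability $O(s)$. Hence $\nabla f$ is Lipschitz. Expand (3) around $(x^*,x^*)$. The linear terms telescope, so for $|h_i|\le\delta$,

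$$\bar I\ge\lambda TH^*-C\lambda-C\lambda\sum_i(h_i-h_{i-1})^2.\tag{5}$$

*A family of perturbations.* Let $\varepsilon=\theta\lambda^{-1/3}$ for a small constant $\theta$, and let $L=\lfloor\log_8(\delta\lambda^{1/3})\rfloor$. Choose $N'\ge cT$ consecutive steps inside $[2,T-2]$, with $N'$ a multiple of $8^L$. For each $\ell=8^L,8^{L-1},\dots,8$, divide them into blocks of $\ell$ steps.

A block $Q=[p,p+\ell]$ carries the tent $\tau_Q(i)=\varepsilon\min\{i-p,\,p+\ell-i\}$, extended by zero. For signs $\sigma_Q=\pm1$, put $h=\sum_Q\sigma_Q\tau_Q$. The increments of distinct tents are orthogonal. For every choice of signs, therefore,

$$\sum_i(h_i-h_{i-1})^2=\varepsilon^2N'L.\tag{6}$$

*Disjoint test sets.* Let $h^Q$ be the sum of the signed tents of blocks longer than $Q$. For each of the $\ell/2$ indices with $\ell/4\le i-p<3\ell/4$, take the time window of radius $\varepsilon\ell/8$ around $ix^*+h^Q_i$. Let $R_Q$ be the set of cascades with shape in $\Omega$ that activate $u$ in one of these windows.

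All windows and cuts of index $i$ lie within $\varepsilon8^L\le\delta$ of $ix^*$. The expected size of $R_Q$ is $\mu_Q=\lambda\Pr(\Omega)\varepsilon\ell^2/8$, whatever the signs.

At each of these indices, $\tau_Q(i)\ge\varepsilon\ell/4$. Shorter blocks move the cut by at most $\varepsilon\ell/14$ in total, and their windows have radius at most $\varepsilon\ell/64$. Since $\frac14-\frac1{14}-\frac1{64}>\frac18$, the final cut and the windows of all shorter blocks lie strictly on side $\sigma_Q$ of the window of $Q$. Hence the sets $R_Q$ are disjoint. By Lemma 2, every cascade in $R_Q$ scores $\alpha$ if $\sigma_Q=1$, and $\alpha'$ otherwise.

*Choosing the signs.* Process the blocks from longest to shortest. Let $\xi_Q$ be the number of observed cascades in $R_Q$, minus $\mu_Q$. Choose $\sigma_Q=1$ exactly when $(\alpha-\alpha')\xi_Q>0$.

For a fixed sign vector, the event that it is chosen depends only on the counts in its own disjoint test sets. The centered contribution of all other cascades is independent of that event. Sum over the sign vectors. The $\xi_Q$ are independent centered Poisson variables, and the chosen clock satisfies

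$$\mathbb EZ=\sum_Q\mathbb E\max\{\alpha\xi_Q,\alpha'\xi_Q\}=\frac{|\alpha-\alpha'|}2\sum_Q\mathbb E|\xi_Q|\ge cN'L\sqrt{\lambda\varepsilon},$$

by (F2). Combining this with (5) and (6),

$$\mathbb EI_1^*\ge\lambda TH^*-C\lambda+N'L\lambda^{1/3}\big(c\sqrt\theta-C\theta^2\big).$$

A small enough $\theta$ proves the lemma. ∎

*Proof of Theorem 3.* Write $x-x^*=y+y'$, where $y$ keeps the entries of absolute value at most $1$. Then $D=\|y\|_2^2+\|y'\|_1$. The maps $P_j-P_{j+1}$ and $P_J$ are mutually orthogonal projections, each of $\ell^1$ operator norm at most $2$. With Cauchy–Schwarz this gives

$$\frac{A^2}{J+1}\le\sum_jA_j^2\le\frac{2D}N+8(J+1)\Big(\frac DN\Big)^2.\tag{7}$$

Lemma 1 with $\theta=1$ now yields

$$|Z|\le C\big(\Lambda+\sqrt{\Lambda\cdot\lambda D}+\lambda^{2/3}D\log\lambda\big).$$

Add (2), and absorb the last two terms using the AM–GM inequality and the size of $\lambda$. W.h.p. every admissible clock satisfies

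$$I(\Delta)\le\lambda TH^*-c\lambda D(\Delta)+C\Lambda.\tag{8}$$

By (F3) and Chebyshev's inequality, $I_1^*$ is w.h.p. within $T\lambda^{1/3}$ of its mean. Lemma 3 then gives $I_1^*\ge\lambda TH^*+c\Lambda$. Theorem 1 and Lemma 1 give

$$|I_{\rm reg}-\lambda TH^*|\le CT\lambda^{1/3}.\tag{9}$$

Together with (8), this proves part 1. It also shows that every optimal clock has $D\le C\Lambda/\lambda$, the upper bound in part 2.

By Theorem 1, an optimal clock must have $Z\ge c\Lambda$. Apply Lemma 1 with a constant $\theta$ so small that its first term is at most half of this. It follows that $A\ge c\lambda^{-1/3}\log\lambda$. The last term of (7) is $o(D/N)$, so (7) gives the lower bound in part 2.

Finally, put $a_j=\lambda^{1/3}A_j$. We have shown that the $a_j$ have average at least some $c_1>0$ and mean square at most some $C_1$. Values below $c_1/4$ contribute at most $c_1/4$ to the average, and so do values above $4C_1/c_1$. A constant fraction of the $a_j$ therefore lies between these thresholds, which is part 3. ∎

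The theorem also gives a recovery guarantee for networks whose pace does vary.

**Corollary 1 [Intrinsic time].** *Suppose stationary data are observed through an unknown increasing bijection $\psi$ of $[0,T]$. W.h.p. every optimal clock $(t_i)$ for the observed data satisfies*

$$\sum_i\min\{e_i^2,|e_i|\}=\Theta(T\lambda^{-2/3}\log\lambda),\qquad e_i=\psi^{-1}(t_i)-\psi^{-1}(t_{i-1})-x^*.$$

*Proof.* The objective depends only on the number of cuts and on the order of cuts and activations. So $\psi^{-1}$ maps optimal clocks to optimal clocks, and Theorem 3 applies. ∎

### B. Multiple clocks

Call the users *identical* if, given the shape, each of its vertices is placed on a uniformly distributed node of $G$. For example, $G$ may be vertex-transitive, with each cascade moved by a uniformly random automorphism.

For $U\subseteq V$, the score $I_U=\sum_{v\in U}I_v$ then has mean $(|U|/n)\bar I$. By Theorem 1, no fixed grouping of users with fixed clocks gains more than $O(\lambda)$ in expectation over one regular clock.

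**Theorem 4.** *Fix $k\ge2$. If the users are identical and $n\le\lambda T$, then w.h.p.*

$$I_k^*-I_{\rm reg}=\Theta\big(T\lambda^{1/3}\log\lambda+\sqrt{n\lambda T}\big).$$

*Proof. Upper bound.* Fix $U$ and put $\lambda_U=\lambda|U|/n$. The mean of $I_U$ is the single-clock mean at rate $\lambda_U$. Given its shape, a cascade touches $U$ with probability at most $m|U|/n$. Every expected count in the proof of (8) therefore holds for $I_U$ with $m\lambda_U$ in place of $\lambda$.

If $\lambda_U$ exceeds a large constant, that proof gives $\max_\Delta I_U\le\lambda_UTH^*+C\Lambda$ with probability at least $\frac12$. The variance bound in (F3) turns this into

$$\mathbb E\max_\Delta I_U\le\lambda_UTH^*+C\Lambda.$$

For bounded $\lambda_U$ the same inequality holds, since its left side is at most $Bm\lambda_UT$.

For a partition $\pi$ of $V$ into at most $k$ classes, let $F_\pi=\sum_{U\in\pi}\max_\Delta I_U$. Then $I_k^*=\max_\pi F_\pi$ and $\mathbb EF_\pi\le\lambda TH^*+C\Lambda$. One cascade changes $F_\pi$ by at most $B$. Apply (F3) with $y=C\sqrt{(n+\log\lambda)\lambda T}$ and $C$ large. Since $n\le\lambda T$, each partition fails with probability at most $k^{-n}/\lambda$. A union bound gives, w.h.p.,

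$$I_k^*\le\lambda TH^*+C\big(\Lambda+\sqrt{n\lambda T}\big).$$

*Lower bound.* Let $\Delta_\pm$ be the regular clocks with cuts $ix^*\pm\delta$. By Lemma 2, the cascades that score differently under them have expected number at least $c\lambda T$. Node scores take finitely many values, so each such cascade has a vertex whose score differs by at least $c$. That vertex is placed on a given node $v$ with probability $1/n$.

Hence $Y_v=I_v(\Delta_+)-I_v(\Delta_-)$ has variance at least $c\lambda T/n\ge c$. By (F2), $\mathbb E|Y_v|\ge\frac12\mathbb E|Y_v-\mathbb EY_v|\ge c\sqrt{\lambda T/n}$. Letting each user take the better of the two clocks gives

$$\mathbb EI_k^*\ge\frac{\bar I(\Delta_+)+\bar I(\Delta_-)}2+\frac12\sum_v\mathbb E|Y_v|\ge\lambda TH^*-C\lambda+c\sqrt{n\lambda T}.$$

Average this with Lemma 3, using $I_k^*\ge I_1^*$, to get $\mathbb EI_k^*\ge\lambda TH^*+c(\Lambda+\sqrt{n\lambda T})$. By (F3), $I_k^*$ is w.h.p. within $T\lambda^{1/3}$ of its mean. Equation (9) completes both bounds. ∎

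The total improvement has order $\lambda T$. When users have about $s$ activations each, two clocks thus beat the best fixed window by a relative margin of at least order $s^{-1/2}$, although all users behave alike.

## V. Related work

Network clocks and the single- and multi-clock problems are due to DiTursi et al. [1], who study their computation and applications. The closest statistical work is by Magner, Kaminski and Bogdanov [4]. They assume that a true discrete clock exists and prove that a different estimator, FastClock, recovers it approximately on Erdős–Rényi graphs. They also note that the estimator of [1] has no accuracy guarantee. We know of no earlier analysis of that estimator on data without a true clock.

Theorem 1 is a crystallization result in the sense surveyed in [5], proved here by the classical rearrangement inequality. The exponent $1/3$ for a single cut is the cube-root phenomenon of Chernoff [6] and Kim and Pollard [7].

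Equal gains accumulating over many scales appear in the matching bounds of Leighton and Shor [8], and in the work of Ding and Wirth [9] on the random field Ising model. Our multiscale coding and tent perturbations adapt ideas from those papers. Mathematically, the closest result is by Otto, Palmieri and Wagner [10]; see also [11]. They show that a pinned chain of $L$ sites, with quadratic energy and independent Brownian potentials, has minimal energy asymptotic to a negative constant times $L\log L$. Their theorem does not cover clocks. Here the noise is Poisson, one cascade couples several cuts, the number of cuts is free, and the expected score need not be concave. Our logarithm also stays at $\log\lambda$ however long the record is.

## VI. Conclusion

On stationary cascades, the IC objective favors an evenly spaced clock in expectation, a property lost under longer finite contagious periods. The clock fitted to a sample is nevertheless uneven on logarithmically many scales and gains $\Theta(T\lambda^{1/3}\log\lambda)$ over fixed windows. Several clocks add a term of order $\sqrt{n\lambda T}$ by splitting identical users. Gains of these orders therefore need not indicate changing pace or distinct user groups. We determined the orders but not the leading constants, so a practical significance test would still need calibration by simulation.

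## References

[1] D. J. DiTursi, G. A. Katsios, P. Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. arXiv:1709.04015, 2017.

[2] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Relat. Fields* 118, 2000.

[3] D. W. Allan. Statistics of atomic frequency standards. *Proc. IEEE* 54, 1966.

[4] A. Magner, C. Kaminski, P. Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.

[5] X. Blanc, M. Lewin. The crystallization conjecture: A review. *EMS Surv. Math. Sci.* 2, 2015.

[6] H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 1964.

[7] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[8] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

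[9] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172, 2023.

[10] F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.

[11] B. Dembin, D. Elboim, R. Peled. Minimal surfaces in strongly correlated random environments. arXiv:2504.10379, 2025.
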